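\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Convergence Proof of Policy Iteration for Discrete-Time Stochastic LQ Control with Positive Definite Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Li, Li, Li and Zhang analyzed a policy iteration for discrete-time linear quadratic control with multiplicative noises. For a positive definite stage cost, a stabilizing initial gain and exact policy evaluation, their theorem states that all gains are mean-square stabilizing and that the iteration converges to the Riccati solution and the optimal feedback. We give a short, self-contained proof of this theorem. One telescoping sum, in which the iteration index decreases as time increases, shows both that the iterates converge and that their limit is the optimal cost. The Riccati equation is then a by-product. No Lyapunov theorem, verification theorem or Riccati theory is invoked. Under the same assumptions, a weighted form of the sum gives a geometric error bound.

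\section{Introduction}

Policy iteration, which goes back to Howard \cite{howard}, underlies many reinforcement learning methods for optimal control. It alternates between computing the cost of a controller and improving that controller by a one-step minimization. For deterministic linear quadratic (LQ) problems, its convergence was proved by Kleinman \cite{kleinman} in continuous time and by Hewer \cite{hewer} in discrete time.

With multiplicative noises, the limit is described by a stochastic algebraic Riccati equation (SARE). Damm and Hinrichsen \cite{damm} approached equations of this kind through Newton's method for concave operators. Lai et al.\ \cite{lai} treated a discounted problem with additive and multiplicative noises. Li et al.\ \cite{li} evaluated each policy on a finite time window, and their Theorems 1 and 2 are the subject of this paper. Their proof combines a generalized Lyapunov theorem, a verification lemma and two long matrix identities for consecutive gains. Jiang and Zhang \cite[Lemma 4]{jiang} used identities of the same kind under a detectability hypothesis, together with quoted Lyapunov and optimality theorems.

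The shortest earlier arguments known to us come from dynamic programming, where monotonicity replaces matrix algebra. For deterministic systems, Bertsekas \cite[Proposition 3]{bertsekas} took the monotone limit of the policy costs, showed that it solves Bellman's equation, and identified it with the optimal cost by a uniqueness theorem. Heydari \cite{heydari} compared policy iteration with value iteration. Krauth et al.\ \cite[Proposition B.1]{krauth} obtained a rate for the classical LQ problem from a given Riccati solution and a contraction property of the Riccati map. Peng et al.\ \cite{peng} considered abstract programs in which every policy operator is globally stable. They constructed a solution of Bellman's equation, proved it optimal, and deduced convergence by way of value iteration. In \cite{li,jiang,bertsekas,krauth,peng}, a solution of the Riccati or Bellman equation is thus obtained first, and the optimality of the limit is derived from it. We reverse this order, which makes two stages of the argument unnecessary.

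This paper makes three contributions. Each assumes a positive definite stage cost, a stabilizing initial gain and exact expectations.

(1) We prove Theorems 1 and 2 of \cite{li} in full, without quoting any result from control theory. A single sum gives the existence and the optimality of the limit. The SARE then comes out of the step that is needed anyway to show that the limiting gain is a stabilizer.

(2) We show directly that the evaluation equation has a unique solution for every window length.

(3) By inserting weights into the same sum, we obtain a geometric error bound and optimality among all adapted controls with finite second moments, stabilizing or not.

The individual tools are classical, and the simplification lies in how they are arranged. Lemma \ref{improve} is the standard policy improvement argument, as in \cite[Proposition 3]{bertsekas}. The estimate \eqref{sum} is the analog for policy iterates of the estimate for value iteration in \cite[Proposition 2(a)]{bertsekas}. A chain of inequalities similar to \eqref{chain} appears in the proof of \cite[Theorem 3.3]{peng}. The weights in Section 4 adapt an idea that Lincoln and Rantzer \cite{lincoln} used for value iteration.

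Section 2 formulates the problem, and Section 3 contains the whole proof of the convergence theorem. Section 4 derives the error bound, Section 5 works out an example, and Section 6 concludes.

Notation: A prime denotes transposition, and $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices. We write $X\le Y$ if $Y-X$ is positive semidefinite, and $X>0$ if $X$ is positive definite. The $N$-fold composition of a map $F$ is $F^N$.

\section{Problem Statement}

Let $w_0,w_1,\ldots$ be independent real random variables with mean zero and variance $\sigma^2$. They need not be Gaussian. The system is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)w_t,\qquad x_0=\xi\in\mathbb{R}^n,
\end{equation}
with $A,C\in\mathbb{R}^{n\times n}$ and $B,D\in\mathbb{R}^{n\times m}$. A \emph{control} is a sequence $u$ in which each $u_t$ is a square-integrable function of $w_0,\ldots,w_{t-1}$. Each $x_t$ is then square-integrable too. We start at time $0$. For another initial time $s$, shift the indices and replace $\E$ by the conditional expectation at time $s$.

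\begin{definition}
A gain $K\in\mathbb{R}^{m\times n}$ is a stabilizer if the feedback $u_t=Kx_t$ gives $\E|x_t|^2\to0$ for every $\xi$. A control is admissible for $\xi$, written $u\in\mathcal{U}_{ad}$, if $\sum_t\E|u_t|^2<\infty$ and $\E|x_t|^2\to0$.
\end{definition}

\begin{assumption}\label{a1}
System \eqref{sys} has a stabilizer.
\end{assumption}

For symmetric $Q,R$ and for $S\in\mathbb{R}^{m\times n}$, the cost is
\[
J(\xi;u)=\sum_{t=0}^\infty\E\,c(x_t,u_t),\qquad c(x,u)=x'Qx+2u'Sx+u'Ru .
\]

\begin{assumption}\label{a2}
$R>0$ and $Q_0:=Q-S'R^{-1}S>0$.
\end{assumption}

These are the assumptions of \cite{li}, and they are in force throughout. The second says that $c$ is a positive definite form in $(x,u)$, and it gives
\begin{equation}\label{coercive}
c(x,u)=x'Q_0x+(u+R^{-1}Sx)'R(u+R^{-1}Sx)\ge x'Q_0x .
\end{equation}

\begin{problem}\label{p1}
For each $\xi$, find an admissible control that attains
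\[
V(\xi):=\inf_{u\in\mathcal{U}_{ad}}J(\xi;u).
\]
\end{problem}

\section{Policy Iteration for the Stochastic LQ Problem}

For $X\ge0$, put
\[
R_X=R+B'XB+\sigma^2D'XD>0,\qquad S_X=S+B'XA+\sigma^2D'XC,
\]
and define the gain map and the Riccati map by
\[
G(X)=-R_X^{-1}S_X,\qquad T(X)=Q+A'XA+\sigma^2C'XC-S_X'R_X^{-1}S_X .
\]
The SARE is the equation $X=T(X)$. Here is the algorithm of \cite{li}, with the stopping test removed so that it produces an infinite sequence.

\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 1} \emph{Policy iteration}\\
\midrule
1: Choose a stabilizer $K^{(0)}$ and an integer $l\ge0$. Repeat lines 2 and 3 for $i=0,1,\ldots$\\[3pt]
2: \textbf{Evaluation.} With $u_t=K^{(i)}x_t$ in \eqref{sys}, find $P^{(i+1)}\in\mathbb{S}^n$ such that, for all $\xi$,\\[3pt]
\qquad$\displaystyle \xi'P^{(i+1)}\xi-\E[x_{l+1}'P^{(i+1)}x_{l+1}]=\sum_{t=0}^{l}\E\,c(x_t,u_t).$\hfill$(\ast)$\\[3pt]
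3: \textbf{Improvement.} Set $K^{(i+1)}=G(P^{(i+1)})$.\\
\bottomrule
\end{tabular}
\end{center}

The proof works with the cost of one step followed by a terminal weight $X\in\mathbb{S}^n$:
\[
H_X(x,u)=c(x,u)+(Ax+Bu)'X(Ax+Bu)+\sigma^2(Cx+Du)'X(Cx+Du).
\]
Since $w_t$ is independent of $(x_t,u_t)$, every control satisfies
\begin{equation}\label{one}
\E H_X(x_t,u_t)=\E\,c(x_t,u_t)+\E[x_{t+1}'Xx_{t+1}].
\end{equation}
For a gain $K$, define $T_K(X)\in\mathbb{S}^n$ by $x'T_K(X)x=H_X(x,Kx)$. The map $T_K$ is affine and preserves the order $\le$. Applying \eqref{one} $N$ times under the feedback $u_t=Kx_t$ gives
\begin{equation}\label{many}
\xi'T_K^N(X)\xi=\sum_{t=0}^{N-1}\E\,c(x_t,Kx_t)+\E[x_N'Xx_N].
\end{equation}
In particular, $(\ast)$ says that $P^{(i+1)}$ is a fixed point of $T_{K^{(i)}}^{\,l+1}$.

For $X\ge0$, the terms of $H_X(x,u)$ that contain $u$ are $u'R_Xu+2u'S_Xx$, and their sum is least at $u=G(X)x$. Hence, for every gain $K$,
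\begin{equation}\label{min}
x'T(X)x=\min_uH_X(x,u),\qquad T(X)=T_{G(X)}(X)\le T_K(X).
\end{equation}

We need one lemma for each line of the loop.

\begin{lemma}\label{evaluate}
If $K$ is a stabilizer, then the maps $T_K^N$, $N\ge1$, all have the same unique fixed point $P_K\in\mathbb{S}^n$. Moreover, $P_K>0$, and the feedback $u_t=Kx_t$ is admissible with cost $\xi'P_K\xi$.
\end{lemma}

\begin{proof}
Let $L$ be the linear part of $T_K$. If $L^N(X)=X$, then \eqref{many} gives, for every $\xi$,
\[
\xi'X\xi=\xi'L^{kN}(X)\xi=\E[x_{kN}'Xx_{kN}]\to0\qquad(k\to\infty),
\]
so $X=0$. Thus $I-L^N$ is invertible on $\mathbb{S}^n$, and $T_K^N$ has exactly one fixed point. It must be the fixed point $P_K$ of $T_K$. Taking $X=P_K$ in \eqref{many} and letting $N\to\infty$ shows that the feedback has cost $\xi'P_K\xi$. By \eqref{coercive}, $P_K\ge Q_0$ and $\sum_t\E|x_t|^2<\infty$, so the feedback is admissible.
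\end{proof}

\begin{lemma}\label{improve}
If $X\ge0$ and $T(X)\le X$, then $K=G(X)$ is a stabilizer and $P_K\le T(X)$.
\end{lemma}

\begin{proof}
We have $T_K(X)=T(X)\le X$, and $T_K$ preserves order. Hence $T_K^N(X)\le T(X)$ for all $N\ge1$. Drop the nonnegative last term of \eqref{many}, let $N\to\infty$ and use \eqref{coercive}:
\[
\sum_{t=0}^\infty\E[x_t'Q_0x_t]\le\sum_{t=0}^\infty\E\,c(x_t,Kx_t)\le\xi'T(X)\xi .
\]
The first series converges, so $\E|x_t|^2\to0$ and $K$ is a stabilizer. By Lemma \ref{evaluate}, the second series equals $\xi'P_K\xi$.
\end{proof}

It follows that the algorithm is well defined.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $K^{(0)}$ be a stabilizer. For every $i\ge0$, the gain $K^{(i)}$ is a stabilizer and $(\ast)$ has the unique solution $P^{(i+1)}=P_{K^{(i)}}>0$. Furthermore,
\begin{equation}\label{descent}
P^{(i+1)}\le T(P^{(i)})\le P^{(i)},\qquad i\ge1 .
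\end{equation}
\end{theorem}

\begin{proof}
Suppose that $K^{(i-1)}$ is a stabilizer. By Lemma \ref{evaluate}, its evaluation equation has the unique solution $P^{(i)}=P_{K^{(i-1)}}>0$. By \eqref{min}, $T(P^{(i)})\le T_{K^{(i-1)}}(P^{(i)})=P^{(i)}$. Lemma \ref{improve} shows that $K^{(i)}$ is a stabilizer with $P_{K^{(i)}}\le T(P^{(i)})$. Induction on $i$ completes the proof.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{t2}
Under the hypotheses of Theorem \ref{t1}, $P^{(i)}$ converges to a matrix $P>0$, which is the only positive semidefinite solution of the SARE $P=T(P)$. The gains $K^{(i)}$ converge to the stabilizer $K=G(P)$. The feedback $u_t^*=Kx_t^*$ is the unique optimal control of Problem \ref{p1}, and $V(\xi)=\xi'P\xi$.
\end{theorem}

\begin{proof}
\emph{Step 1: The iterates converge to the optimal cost.}
Fix $\xi$ and $u\in\mathcal{U}_{ad}$. By \eqref{descent}, \eqref{min} and \eqref{one},
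\begin{equation}\label{step}
\E[x_t'P^{(i+1)}x_t]\le\E\,c(x_t,u_t)+\E[x_{t+1}'P^{(i)}x_{t+1}],\qquad i\ge1,\ t\ge0 .
\end{equation}
Take $i=N-t$ and add over $t=0,\ldots,N-1$. The sum telescopes to the upper bound in
\begin{equation}\label{sum}
V(\xi)\le\xi'P^{(N+1)}\xi\le J(\xi;u)+\E[x_N'P^{(1)}x_N].
\end{equation}
The lower bound holds because $\xi'P^{(N+1)}\xi$ is the cost of an admissible feedback. The last term tends to zero, since $u$ is admissible. Letting $N\to\infty$ and then taking the infimum over $u$, we get $\xi'P^{(N)}\xi\to V(\xi)$ for every $\xi$. By polarization, $P^{(N)}$ converges to a matrix $P\ge0$ with $V(\xi)=\xi'P\xi$.

\emph{Step 2: The limit gives the SARE and the optimal stabilizer.}
Since $P\le P^{(i+1)}$,
\[
T(P)\le T_{K^{(i)}}(P)\le T_{K^{(i)}}(P^{(i+1)})=P^{(i+1)}\to P .
\]
By Lemma \ref{improve}, $K=G(P)$ is a stabilizer. Its cost is at least $V$, so
\begin{equation}\label{chain}
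P\le P_K\le T(P)\le P .
\end{equation}
Equality holds throughout. Thus $P=T(P)$, $P=P_K>0$, and the feedback $K$ is optimal. Also $K^{(i)}=G(P^{(i)})\to K$.

\emph{Step 3: Uniqueness.}
Let $X\ge0$ solve the SARE. Then $G(X)$ is a stabilizer by Lemma \ref{improve}, and $P_{G(X)}=X$ by Lemma \ref{evaluate}. The algorithm started at $G(X)$ therefore returns $X$ at every step, and Step 1 gives $X=P$. The optimal control is unique up to null sets because $c$ is strictly convex, the state is affine in $u$, and $\mathcal{U}_{ad}$ is convex.
\end{proof}

\begin{remark}
If the proof of \cite[Proposition 3]{bertsekas} is carried over to Problem \ref{p1}, four tasks remain after \eqref{descent}: construct the monotone limit, show that it solves the SARE, verify along trajectories that a solution is the optimal cost, and show that its gain is a stabilizer. Step 1 performs the third task on the iterates themselves, which removes the first. Since the limit is then already known to be optimal, the fourth task closes the chain \eqref{chain}, which removes the second. The general theorem that the optimal cost is the least nonnegative solution of Bellman's equation \cite[Proposition 4(a)]{bertsekas} is not used either.
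\end{remark}

\begin{remark}
In \cite[Lemma 3]{li}, equation $(\ast)$ is reduced to a Lyapunov equation by dividing by $l$ and letting $l\to0$. That step is not available for a fixed integer $l$. Lemma \ref{evaluate} shows that the conclusion is nevertheless correct for every $l\ge0$.
\end{remark}

\section{Convergence Rate}

The proof of Theorem \ref{t2} is complete and does not depend on this section. Here we show that suitable weights remove the terminal term from \eqref{sum}.

\begin{theorem}\label{t3}
Under the hypotheses of Theorem \ref{t1}, choose $\theta\in(0,1)$ with $(1-\theta)P^{(1)}\le Q_0$. For every $\xi$, every $N\ge1$ and every control $u$, admissible or not,
\begin{equation}\label{finite}
(1-\theta^N)\,\xi'P^{(N)}\xi\le\sum_{t=0}^{N-1}\E\,c(x_t,u_t).
\end{equation}
Consequently, $u^*$ is optimal among all controls, and
\begin{equation}\label{rate}
0\le P^{(N)}-P\le\theta^NP^{(N)}\le\theta^NP^{(1)} .
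\end{equation}
\end{theorem}

\begin{proof}
Such a $\theta$ exists because $Q_0>0$. By \eqref{coercive} and \eqref{descent},
\begin{equation}\label{crude}
(1-\theta)\,\E[x_t'P^{(i+1)}x_t]\le\E\,c(x_t,u_t),\qquad i\ge0 .
\end{equation}
The derivation of \eqref{step} did not use admissibility. Put $W_0=0$ and $W_i=(1-\theta^i)P^{(i)}$ for $i\ge1$. Adding $\theta^i$ times \eqref{crude} to $1-\theta^i$ times \eqref{step} gives
\[
\E[x_t'W_{i+1}x_t]\le\E\,c(x_t,u_t)+\E[x_{t+1}'W_ix_{t+1}]
\]
for $i\ge1$. For $i=0$, this inequality is \eqref{crude} itself. Take $i=N-1-t$ and add over $t=0,\ldots,N-1$ to obtain \eqref{finite}.

Letting $N\to\infty$ in \eqref{finite} gives $\xi'P\xi\le J(\xi;u)$. Taking $u=u^*$ in \eqref{finite} gives $(1-\theta^N)P^{(N)}\le P$. Together with $P\le P^{(N)}\le P^{(1)}$, this proves \eqref{rate}.
\end{proof}

\begin{remark}
The factor $1-\theta^N$ in \eqref{finite} cannot be increased. Take $n=m=1$, $B=D=S=0$, $Q=R=1$, $A^2+\sigma^2C^2=\theta$ and $K^{(0)}=0$. Then $P^{(N)}=1/(1-\theta)$, and $u=0$ gives equality for every $N$.
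\end{remark}

\section{Numerical Example}

Let $n=m=1$, $A=B=D=Q=R=\sigma=1$ and $C=S=0$. The stabilizers are the gains with $(1+K)^2+K^2<1$, that is, $-1<K<0$. We have
\[
P_K=\frac{1+K^2}{-2K(1+K)},\qquad G(X)=\frac{-X}{1+2X},\qquad T(X)=1+X-\frac{X^2}{1+2X}.
\]
From $K^{(0)}=-1/2$, Algorithm 1 gives
\[
P^{(1)}=\frac52,\qquad K^{(1)}=-\frac5{12},\qquad P^{(2)}=\frac{169}{70}\approx2.41429 .
\]
The value $T(P^{(1)})=59/24$ lies between $P^{(2)}$ and $P^{(1)}$, as \eqref{descent} requires. The limits are $P=1+\sqrt2\approx2.41421$ and $K=1-\sqrt2$. Theorem \ref{t3} applies with $\theta=3/5$, although the actual convergence is much faster. The SARE also has the negative root $1-\sqrt2$, so the uniqueness in Theorem \ref{t2} does not extend to all symmetric solutions.

\section{Conclusion}

For a positive definite stage cost and a stabilizing initial gain, exact policy iteration with multiplicative noises can be analyzed with two elementary lemmas and one telescoping sum. Comparing the iterates directly with an arbitrary admissible control proves convergence and optimality together. The Riccati equation and the stability of the limiting gain then follow from one chain of inequalities, and a weighted version of the comparison bounds the error at every iteration.

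\end{document}
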